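# Global Convergence of Over-Parameterized Gradient EM Fails for Nearly Gaussian Log-Concave Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Fazel and Du proved that gradient Expectation-Maximization (EM) converges globally when a mixture of $n$ Gaussians is fitted to a single Gaussian. We show that this guarantee does not survive a small change of the component density. For every $\varepsilon>0$ we give an explicit analytic kernel, obtained from a high-dimensional standard Gaussian by rejecting at most an $\varepsilon$ fraction of its samples. It is $(1-\varepsilon)$-strongly log-concave, and its logarithm has a bounded Hessian. The data come from one copy of this kernel, so the model is well specified and a one-component student converges linearly. Nevertheless, gradient EM with $n$ components drawn uniformly from a ball around the truth stays bounded away from the truth forever, with probability tending to one as $n\to\infty$. The loss has nondegenerate spurious local minima for all large $n$, and it still has spurious local minima when the weights are trained. The proof shows that the kernel makes each component follow the gradient of the multimodal Rastrigin function.

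## 1 Introduction

A location mixture is a weighted sum of translates of a fixed density, called the kernel. Such models are usually fitted by the EM algorithm. For most non-Gaussian kernels the maximization step has no closed form, which makes gradient EM the natural method. Its convergence theory is developed mainly for Gaussian kernels. Even there, Jin et al. (2016) found spurious local optima once the ground truth has three components.

**Over-parameterized mixtures with one true component.** Xu, Fazel and Du (2024) showed that this difficulty disappears when the ground truth is a single Gaussian. For any number of student components, any fixed positive weights and any initialization, gradient EM with a small step size drives the loss to zero. Their proof uses Stein's identity to show that the loss decreases when all means are shrunk toward the truth.

The conclusion appears more general than its proof. The usual bad optima allocate student components to the wrong clusters, and a strongly log-concave ground truth has only one cluster. This suggests the following question.

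> *Does over-parameterized gradient EM always learn a single component when the kernel is smooth, strongly log-concave and close to Gaussian?*

The answer is no. We prove the following.

- For an explicit kernel with all three properties, randomly initialized gradient EM fails with probability tending to one as the number of components grows (Theorem 2). A student with one component always succeeds.
- The loss has spurious local minima for every large number of components, with fixed or trainable weights. Their loss can be made arbitrarily large without changing the condition number of the kernel (Theorem 6). We know of no earlier spurious local minimum for a well-specified log-concave location mixture with one true component.
- We develop a way to plant a nonconvex function in the likelihood of a log-concave kernel, up to a small relative error in the Hessian (Theorem 11).

### 1.1 Location mixture model

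Let $f=e^{-V}$ be a positive density on $\mathbb R^d$. The student has weights $\pi_i>0$ summing to one, means $\boldsymbol\mu=(\mu_1,\dots,\mu_n)$, and density
$$p_{\boldsymbol\mu}(x)=\sum_{i=1}^n\pi_i f(x-\mu_i).$$
The ground truth is $f$ itself, which corresponds to $\boldsymbol\mu=0$. The weights are fixed unless we say otherwise. Taking $f$ to be the standard Gaussian density $\phi$ gives the setting of Xu et al. (2024).

### 1.2 Gradient EM algorithm

We study the population algorithm and write $\mathbb E$ for expectation over $x\sim f$. One iteration has two steps.

- E step: compute $\psi_i(x)=\pi_if(x-\mu_i(t))/p_{\boldsymbol\mu(t)}(x)$.
- M step: take a gradient step of size $\eta$ on $Q(\boldsymbol\mu\mid\boldsymbol\mu(t))=-\mathbb E\sum_i\psi_i(x)V(x-\mu_i)$, that is,
$$\mu_i(t+1)=\mu_i(t)+\eta\,\mathbb E[\psi_i(x)\nabla V(x-\mu_i(t))].$$

### 1.3 Loss function of gradient EM

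The loss $\mathcal L(\boldsymbol\mu)=\mathrm{KL}(f\,\|\,p_{\boldsymbol\mu})$ depends only on the mixing measure $\sum_i\pi_i\delta_{\mu_i}$. For any compactly supported probability measure $\nu$, define
$$\ell_a(x)=\frac{f(x-a)}{f(x)},\qquad r_\nu=\int\ell_a\,\nu(da),\qquad \mathcal L(\nu)=-\mathbb E\log r_\nu,\qquad \Psi_\nu(a)=-\mathbb E\frac{\ell_a}{r_\nu}.$$
We call $\Psi_\nu$ the *potential*. Up to sign and an additive constant, it is the gradient function of Lindsay (1983). Note that $\int\Psi_\nu\,d\nu=-1$. The following standard facts hold for the kernels in this paper.

**Fact 1.** *If $\nu=\sum_i\pi_i\delta_{\mu_i}$, then $\nabla_{\mu_i}\mathcal L=\pi_i\nabla\Psi_\nu(\mu_i)$, and gradient EM is gradient descent on $\mathcal L$. If $\nabla^2V\preceq\beta I$, then $\nabla^2\mathcal L\preceq\beta I$, so the loss does not increase when $\eta\le1/\beta$. Finally, with $\Phi(y)=y-1-\log y\ge0$,*
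$$\mathcal L(\nu')=\mathcal L(\nu)+1+\int\Psi_\nu\,d\nu'+\mathcal B(\nu',\nu),\qquad \mathcal B(\nu',\nu):=\mathbb E\,\Phi(r_{\nu'}/r_\nu).\tag{1}$$

### 1.4 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|a\|_\infty=\max_j|a_j|$, and $B_R$ for the closed Euclidean ball of radius $R$ about $0$. For functions, $\|\cdot\|_q$ is the $L^q(f)$ norm and $\|\cdot\|_{q,\phi}$ is the $L^q(\phi)$ norm. The symbol $\partial_e$ denotes differentiation in the parameter $a$ along a unit vector $e$. The vector $\xi$ is standard Gaussian, and $W_1$ is the Wasserstein distance.

Let $\sigma$ be a uniformly random signed permutation of the coordinates. A measure or function is *symmetric* if it is invariant under all signed permutations. The symmetrization of $F$ is $PF(x)=\mathbb E_\sigma F(\sigma x)$. Constants $C$ depend only on the radius $R$ fixed below, while constants $A$ may depend on the whole kernel. Both may change from line to line.

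### 1.5 Technical overview

**A sharp but log-concave cutoff.** We softly reject a Gaussian sample when a normalized sum $T(x)/\sqrt d$ exceeds a high threshold. The function $T$ is nonconvex, but the normalization makes its negative curvature negligible.

**Planting a landscape.** A symmetric mixture of bounded translates is within $O(d^{-1/2})$ of the Gaussian in $L^2(\phi)$. A sharp cutoff amplifies one part of this discrepancy, namely the change in the mean of $T$. That part dominates the potential, and we control it through the choice of $T$.

**A permanent trap.** Comparison with the infinite-width flow controls a finite student only for a bounded time. After that we use (1). The loss has little room left to decrease, so the potential can hardly change and the components stay in its wells.

## 2 Related work

### 2.1 Over-parameterized Gaussian mixtures

Dwivedi et al. (2020) analyzed two tied Gaussians fitted to one Gaussian. Xu et al. (2024), the closest work to ours, allowed any number of free means. Zhou et al. (2025) proved convergence from a random start for well-separated Gaussian ground truths with trained weights. Balanov and Bendory (2026) showed that, with trained weights and enough components, univariate Gaussian mixtures have no spurious local optima. Our example shows that these Gaussian guarantees have no analogue for general smooth, strongly log-concave kernels in high dimension, even with one true component.

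### 2.2 Negative results and other kernels

The spurious optima of Jin et al. (2016), and those described by Chen et al. (2024), involve several true components. So does the exponential-time lower bound of Zhang et al. (2026). For a single Gaussian, Xu et al. (2024) exhibited an exponentially long but finite delay. Our traps last forever.

Beyond Gaussians, Qian, Zhang and Chen (2019) proved global convergence of a least-squares variant of EM for two balanced, rotation-invariant log-concave components. Nagarajan and Panageas (2020) found additional EM fixed points when a two-Gaussian mixture is truncated to a fixed set. In our model the cutoff is part of the kernel and moves with each component.

### 2.3 Mean-field limits

We use the classical coupling of a particle system with its mean-field limit (Dobrushin, 1979). Such limits are a standard tool for wide models (Chizat and Bach, 2018). Our second-moment computations over random signed permutations follow the method used in minimax testing (Ingster and Suslina, 2003).

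## 3 Main results

Fix $R>0$, put $\omega=2\pi/R$, and define
$$g(y)=\frac{y^2-1}{2}+\frac{6}{\omega^2}\left(1-e^{\omega^2/2}\cos\omega y\right),\qquad T(x)=\sum_{j=1}^dg(x_j).$$
For a threshold $b>0$ and a slope $\lambda\ge1$, our kernel is
$$f(x)=\frac1Z\cdot\frac{\phi(x)}{1+e^{Y(x)}},\qquad Y(x)=\lambda\left(\frac{T(x)}{\sqrt d}-b\right),\tag{2}$$
where $Z$ normalizes. It is symmetric and real-analytic. Complete proofs are in the appendices.

### 3.1 Failure of gradient EM from random initialization

**Theorem 2 (Main result).** *For every $\varepsilon\in(0,1/2]$ and $R>0$ there are $b,\lambda,\beta,d_0$ such that, for every $d\ge d_0$, the kernel (2) has the following properties.*

*(a) Everywhere on $\mathbb R^d$,*
$$f\le(1+\varepsilon)\phi\qquad\text{and}\qquad(1-\varepsilon)I\preceq\nabla^2V\preceq\beta I.$$

*(b) Let $\nu_0$ be a symmetric probability measure on $B_R$ that has a density and satisfies $\theta:=\nu_0\{\|a\|_\infty\ge3R/4\}>0$. The uniform distribution on $B_R$ is one example. Run gradient EM with weights $1/n$, any step size $\eta=\eta_n\in(0,1/\beta]$, and initial means drawn independently from $\nu_0$. There is $c>0$, independent of $n$ and $\eta$, such that with probability tending to one as $n\to\infty$,*
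$$\#\{i:\|\mu_i(t)\|\ge R/2\}\ge\theta n/2\quad\text{and}\quad\mathcal L(\boldsymbol\mu(t))\ge c\qquad\text{for all }t\ge0.$$

**Remark 3.** Over-parameterization causes the failure. For $n=1$, the loss equals $\mathbb EV(x-\mu_1)$ plus a constant. It is smooth and strongly convex, so gradient EM converges linearly from every start.

**Remark 4.** Part (a) bounds both $\mathrm{KL}(f\|\phi)$ and the total variation distance to $\phi$ by $\varepsilon$. The bound $\beta$ does not depend on $d$. The radius $R$ is arbitrary, so by choosing the kernel we can make the initialization arbitrarily accurate, or the trapped components arbitrarily distant.

**Remark 5.** We have not optimized the constants. The dimension $d_0$ is large, and $\beta$ grows as $\varepsilon\to0$. For the uniform initialization $\theta$ is exponentially small in $d$, so the theorem needs a very large $n$ and gives a small $c$. Initialization at data points is not covered. The next result needs only $2d$ components, and part (c) gives a large loss.

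### 3.2 Spurious local minima

**Theorem 6 (Existence of spurious local minima).** *The kernel in Theorem 2 can be chosen so that, for some $y^*\in(3R/4,R)$, the uniform measure $\nu^*$ on $\{\pm y^*e_1,\dots,\pm y^*e_d\}$ has $\mathcal L(\nu^*)>0$ and the following hold.*

*(a) For every $n\ge2d$, any weights and means with mixing measure $\nu^*$ form a local minimizer of $\mathcal L$, jointly in the weights and the means.*

*(b) Let the weights be $1/n$, where $n$ is a multiple of $2d$ or is sufficiently large. Then $\mathcal L$ has a stationary point with positive loss, positive definite Hessian, and $\|\mu_i\|>3R/4$ for all $i$. For every $\eta\in(0,1/\beta]$, gradient EM converges to it from an open set of initializations.*

*(c) For the product kernel $f^{\otimes k}$, which obeys the same Hessian bounds, the conclusion of (b) holds for every multiple $n$ of $(2d)^k$, with loss $k\mathcal L(\nu^*)$.*

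**Remark 7.** The Gaussian proof rests on the inequality $\langle\nabla\mathcal L(\boldsymbol\mu),\boldsymbol\mu\rangle>0$ for $\boldsymbol\mu\ne0$. By Theorem 6, neither this inequality nor any other positive lower bound on the gradient follows from the properties in Theorem 2(a).

**Remark 8.** Some non-Gaussian kernels do keep the radial monotonicity. Suppose $X\sim f$ is self-decomposable: for each $\gamma\in(0,1)$ it has the law of $\gamma X+Z_\gamma$, with $Z_\gamma$ independent of $X$. The channel $x\mapsto\gamma x+Z_\gamma$ fixes $f$ and sends $p_{\boldsymbol\mu}$ to $p_{\gamma\boldsymbol\mu}$. Data processing gives $\mathcal L(\gamma\boldsymbol\mu)\le\mathcal L(\boldsymbol\mu)$, which excludes strict spurious local minima. This covers Gaussians and products of Laplace densities. The argument comes from the classical comparison of location experiments (see Lehmann, 1988).

## 4 Proof overview

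### 4.1 Difficulties of a counterexample and our construction

The construction must create local minima in the potential while keeping $V$ strongly convex. Put
$$s=\frac{\lambda}{\sqrt d},\qquad S=\frac{e^Y}{1+e^Y},\qquad\kappa=\lambda\|S\|_2.$$
Thus $S(x)$ is the probability of rejecting the Gaussian sample $x$. Differentiating (2) gives
$$\nabla^2V=I+sS\operatorname{diag}(g''(x_j))+s^2S(1-S)\,\nabla T\,\nabla T^\top.\tag{3}$$
The only possibly negative term is $O(\lambda/\sqrt d)$. In contrast, $\kappa^2$, which will measure the influence of the cutoff on the potential, is at least of order $\lambda$. We can therefore take $\lambda$ large and then $d$ larger.

**Lemma 9 (Choice of kernel).** *Given $\varepsilon,R$ and $\kappa_0$, there are $b,\lambda,\beta$ and $d_0\ge\lambda^{12}$ such that, for all $d\ge d_0$, Theorem 2(a) holds and $\kappa\ge\kappa_0$.*

From now on $f$ is such a kernel. In particular $f\le2\phi$ and $s\le1$. The landscape we plant is the Rastrigin function
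$$D(a):=\mathbb E_\xi T(\xi+a)=\sum_ju(a_j),\qquad u(y)=\frac{y^2}2+\frac{6}{\omega^2}(1-\cos\omega y).$$
The function $u$ has local minima at $0,\pm y_2$ and local maxima at $\pm y_1$, where $R/2<y_1<3R/4<y_2<R$ (Lemma 14).

### 4.2 Proof ideas for Theorem 2

**Proof roadmap.** We first identify the potential of every symmetric mixing measure on $B_{5R}$. We then follow the infinite-width flow, which preserves symmetry. Finally we show that a large finite student reaches the same wells and cannot leave them.

**Step 1: The potential is a Rastrigin function.** After symmetrization, $\ell_a$ is close to $1+sD(a)S$.

**Lemma 10.** *For every $a\in B_{5R}$ and unit vector $e$,*
$$\left\|P\partial_e^2\ell_a-s\,\partial_e^2D(a)\,S\right\|_2\le\frac C{\sqrt d},\qquad\|P\partial_e^2\ell_a\|_4\le Cs.$$

Since $\|sS\|_2=\kappa/\sqrt d$, the main term dominates when $\kappa$ is large.

**Theorem 11 (Planted potential).** *For every $\delta>0$ there is $\kappa_0=\kappa_0(\delta,R)$ such that the following holds if $\kappa\ge\kappa_0$. Let $\nu$ be a symmetric probability measure on $B_{5R}$, and put $c_\nu=\frac{\kappa^2}{d}\int D\,d\nu$. Then on $B_{5R}$,*
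$$\|\nabla^2\Psi_\nu-c_\nu\nabla^2D\|\le\delta c_\nu,\qquad\|\nabla\Psi_\nu-c_\nu\nabla D\|\le5R\delta c_\nu.$$

The error is relative to $c_\nu$. The wells therefore persist even when almost all components have reached the truth.

**Step 2: The infinite-width flow.** Appendix A fixes a well radius $\zeta<R/4$ and an accuracy $\delta$, both depending only on $R$. We use Theorem 11 with this $\delta$. For $z\in\{0,\pm y_2\}^d\cap B_{3R+\zeta}$, the *well* $K_z$ is the closed ball of radius $\zeta$ about $z$. Its *core* is the concentric ball of radius $\zeta/2$, and $\mathcal K$ is the union of the cores.

With equal weights, each component takes steps of size $\eta/n$ down the potential. The limiting flow is
$$\frac{d}{d\tau}X_\tau(a)=-\nabla\Psi_{\nu_\tau}(X_\tau(a)),\qquad X_0(a)=a\in B_R,\qquad\nu_\tau=(X_\tau)_\#\nu_0.\tag{4}$$

**Lemma 12.** *The flow (4) exists for all time and stays in $B_{3R}$. Each $\nu_\tau$ is symmetric, and the following hold.*

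1. *If $\|a\|_\infty\ge3R/4$, then $\|X_\tau(a)\|_\infty\ge3R/4$ for all $\tau$. Consequently $c_{\nu_\tau}\ge c_*:=\kappa^2\theta R^2/(4d)$.*
2. *As $\tau\to\infty$, $\nu_\tau(\mathcal K)\to1$ and $\liminf\int\|\nabla\Psi_{\nu_\tau}\|^2d\nu_\tau=0$.*

**Step 3: From a bounded time to all time.** A random finite student is not symmetric, so Theorem 11 does not apply to it. We compare its potential with that of one fixed measure $\nu_{\tau_0}$, using the following lemma.

**Lemma 13 (Stability of the potential).** *If $\nu$ and $\nu'$ are compactly supported and each gives mass at least $1/2$ to $B_{5R}$, then*
$$\sup_{B_{5R}}\|\nabla\Psi_{\nu'}-\nabla\Psi_\nu\|\le C\sqrt{\mathcal B(\nu',\nu)}.$$

At a suitable time $\tau_0$, nearly all components lie near the bottoms of wells. While they remain in these wells, (1) and the monotonicity of the loss keep $\mathcal B$ small. Lemma 13 then keeps the force pointing into each well, which closes an induction. The few other components may move arbitrarily.

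### 4.3 Proof ideas for Theorem 6

Symmetry and the intermediate value theorem give a measure $\nu^*$ whose atoms are critical points of its own potential. By Theorem 11 they are nondegenerate local minima of that potential, all at height $-1$. Identity (1) then shows that no nearby mixture has smaller loss.

## 5 Conclusion

Global convergence for a single Gaussian does not extend to smooth, strongly log-concave kernels, even those arbitrarily close to Gaussian in total variation. For such kernels, adding components can turn guaranteed success into failure with high probability. Our kernel has large curvature across the cutoff. We leave open whether the two-sided condition $\|\nabla^2V-I\|\le\varepsilon_0$, for a universal $\varepsilon_0>0$, restores global convergence, and whether a one-dimensional counterexample exists.

## Appendix A. Deferred proofs and auxiliary lemmas

**Regularity.** Since $V$ is even with bounded Hessian, $\|\nabla V(x)\|\le\beta\|x\|$. For $a$ in a bounded set, $\ell_a$, $1/\ell_a$ and the first two $a$-derivatives of $\ell_a$ are therefore at most $e^{A(1+\|x\|)}$. As $f$ has Gaussian tails, we may differentiate twice under $\mathbb E$. For measures on $B_{5R}$ we also have $|r_\nu-r_{\nu'}|\le e^{A(1+\|x\|)}W_1(\nu,\nu')$. Hence, for such measures and $a,a'\in B_{5R}$,
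$$\|\nabla\Psi_\nu(a)-\nabla\Psi_{\nu'}(a')\|\le A\big(\|a-a'\|+W_1(\nu,\nu')\big),\qquad|\mathcal L(\nu)-\mathcal L(\nu')|\le AW_1(\nu,\nu').\tag{5}$$

*Proof of Fact 1.* We have $\nabla_a\ell_a=\ell_a\nabla V(x-a)$ and $\psi_i=\pi_i\ell_{\mu_i}/r_\nu$. Thus
$$\nabla_{\mu_i}\mathcal L=\pi_i\nabla\Psi_\nu(\mu_i)=-\mathbb E[\psi_i\nabla V(x-\mu_i)].$$
Jensen's inequality gives
$$\mathcal L(\boldsymbol\mu')-\mathcal L(\boldsymbol\mu)\le\mathbb E\sum_i\psi_i\,[V(x-\mu_i')-V(x-\mu_i)]\le\langle\nabla\mathcal L(\boldsymbol\mu),\boldsymbol\mu'-\boldsymbol\mu\rangle+\frac\beta2\|\boldsymbol\mu'-\boldsymbol\mu\|^2.$$
Finally, (1) follows from $\int\Psi_\nu\,d\nu'=-\mathbb E[r_{\nu'}/r_\nu]$. ∎

**Lemma 14 (The landscape $D$).** *We have $\frac12\|a\|^2\le D(a)\le\frac72\|a\|^2$ and $\|\nabla^2D\|\le7$. The critical set of $u$ is $\mathcal C=\{0,\pm y_1,\pm y_2\}$, as described in Section 4.1. There are $\zeta\in(0,R/4)$, $m,\gamma>0$ and $\Lambda\in(\frac72R^2,4R^2)$, depending only on $R$, such that:*

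1. *The closed intervals of radius $\zeta$ about the points of $\mathcal C$ are disjoint and avoid $\pm3R/4$ and $\pm R$. On those about $0,\pm y_2$ we have $u''\ge m$, and on the others $u''\le-m$.*
2. *$|u'(y)|\ge\gamma$ whenever $\operatorname{dist}(y,\mathcal C)\ge\zeta/2$.*
3. *$\|\nabla D\|\ge\gamma$ on $\{D=\Lambda\}$.*

*Proof.* The first bounds follow from $0\le1-\cos v\le v^2/2$ and $u''=1+6\cos\omega y$. With $v=\omega y$ we have $\omega u'(y)=v+6\sin v$. This is positive on $(0,\pi]$ and on $[2\pi,\infty)$, strictly convex on $[\pi,2\pi]$, and negative at $3\pi/2$. So it has exactly two positive zeros, both simple, one on each side of $3\pi/2$. Items 1 and 2 follow. Since $u'(y)/y\to1$, we also have $|u'(y)|\ge\operatorname{dist}(y,\mathcal C)/C$.

For every $d$, the critical values of $D$ lie in the locally finite set $\{k_1u(y_1)+k_2u(y_2):k_1,k_2\in\mathbb Z_{\ge0}\}$. Choose $\Lambda$ outside this set. Suppose $D(a)=\Lambda$, and let $z$ be a nearest point of $\mathcal C^d$. Then $\frac72\|a-z\|^2\ge|D(a)-D(z)|\ge1/C$ and $\|\nabla D(a)\|\ge\|a-z\|/C$. This gives item 3 after decreasing $\gamma$. ∎

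**Choice of $\delta$.** Fix $\delta\in(0,m/2]$ with $5R\delta\le\min\{\gamma/2,\,m\zeta/8\}$. Let $\nu$ be symmetric on $B_{5R}$, let $z\in\{0,\pm y_2\}^d$, and let $a\in B_{5R}$ satisfy $\|a-z\|_\infty\le\zeta$. Then Theorem 11 gives
$$\nabla^2\Psi_\nu(a)\succeq\tfrac12c_\nu mI,\qquad\langle\nabla\Psi_\nu(a),a-z\rangle\ge\tfrac12c_\nu m\|a-z\|^2\ \text{ if }\|a-z\|\ge\zeta/4.\tag{6}$$

**An expansion of the likelihood ratio.** Put
$$\rho_a(x)=e^{\langle a,x\rangle-\|a\|^2/2},\qquad\Delta_a(x)=T(x)-T(x-a),\qquad F_a=\rho_a\Delta_a.$$
By (2), $\ell_a=\rho_a\,q_S(s\Delta_a)$, where $q_S(y)=(1-S+Se^{-y})^{-1}$ lies in $[e^{-|y|},e^{|y|}]$. With $w=Se^{-y}q_S\in[0,1]$ we have $q_S'=wq_S$ and $q_S''=(2w^2-w)q_S$. Therefore $\bar q_S(y)=q_S(y)-1-Sy$ satisfies
$$|\bar q_S^{(k)}(y)|\le|y|^{2-k}e^{|y|},\qquad k=0,1,2.$$
Note that $S=S(x)$ does not depend on $a$, and that
$$\ell_a=\rho_a+sSF_a+N_a,\qquad N_a:=\rho_a\,\bar q_S(s\Delta_a).\tag{7}$$

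**Lemma 15 (Moment bounds).** *For $\|a\|\le5R+1$, any unit vector $e$ and $0\le k\le3$,*
$$\|\partial_e^kF_a\|_{4,\phi}+\|\partial_e\ell_a\|_{4,\phi}+\|1/\ell_a\|_{4,\phi}\le C,\qquad\|\partial_e^2N_a\|_{4,\phi}\le Cs^2.$$

*Proof.* The functions $g''$ and $g'''$ are bounded by $C$. Hence $\partial_e^2\Delta_a$ and $\partial_e^3\Delta_a$ are bounded by $C$, and the four functions
$$\langle a,x\rangle,\qquad\langle e,x-a\rangle,\qquad\Delta_a,\qquad\partial_e\Delta_a=\sum_je_jg'(x_j-a_j)$$
are $C$-Lipschitz in $x$. Their Gaussian means are $0$, $-\langle e,a\rangle$, $-D(a)$ and $-\partial_eD(a)$, all bounded by $C$.

Gaussian concentration states that $\mathbb E_\xi e^{G(\xi)-\mathbb E_\xi G}\le e^{L^2/2}$ for $L$-Lipschitz $G$. So every fixed exponential moment of these four functions is bounded independently of $d$, $b$ and $\lambda$. By the product rule, each quantity in the lemma is bounded by a polynomial in their absolute values times $Ce^{|\langle a,x\rangle|+|\Delta_a|}$. For $\partial_e^2N_a$, the bounds on $\bar q_S$ give an extra factor $s^2$ in every term. Hölder's inequality finishes the proof. ∎

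**Lemma 16 (Loss lower bound).** *For every compactly supported $\nu$,*
$$\mathcal L(\nu)\ge A^{-1}\,\nu\{R/2\le\|a\|\le4R\}^2.$$

*Proof.* Choose $\omega_0\in(0,\pi/(4R)]$ with $\mathbb E\cos(\omega_0x_1)\ge1/2$, and let $\chi(x)=d^{-1}\sum_j\cos(\omega_0x_j)$. By the symmetry of $f$,
$$\int\chi\,(f-f*\nu)=\frac{\mathbb E\cos(\omega_0x_1)}d\int\sum_j(1-\cos\omega_0a_j)\,\nu(da).$$
The integrand is nonnegative, and it is at least $2\omega_0^2\|a\|^2/\pi^2$ on $B_{4R}$. Since $|\chi|\le1$, Pinsker's inequality gives the claim. ∎

## Appendix B. Proofs for Sections 3 and 4

### B.1 Proofs for the kernel and its potential

*Proof of Lemma 9.* The variables $g(\xi_j)$ are independent, with mean zero and a variance $v>0$ that depends only on $R$. For $\lambda\ge1$, Chebyshev's inequality gives
$$1-Z=\mathbb E_\xi S(\xi)\le4v/b^2+e^{-b/2}.$$
Choose $b$ so that this is at most $\varepsilon/2$. Then $f\le\phi/Z\le(1+\varepsilon)\phi$.

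On $\{0\le Y\le1\}$ we have $S^2(1-S)\ge1/16$. Therefore
$$\kappa^2\ge\lambda^2\,\mathbb E_\xi[S^2(1-S)]\ge\frac{\lambda^2}{16}\Pr\left[b\le\frac{T(\xi)}{\sqrt d}\le b+\frac1\lambda\right].$$
Let $p_b>0$ be the minimum of the $N(0,v)$ density on $[b,b+1]$. By the central limit theorem, for fixed $\lambda$ the right side is at least $p_b\lambda/32$ for all large $d$. Choose $\lambda\ge\max\{1,32\kappa_0^2/p_b\}$.

For large $d$ we have $s\sup|g''|\le\varepsilon$, so (3) gives $\nabla^2V\succeq(1-\varepsilon)I$. For the upper bound, use
$$S(1-S)\le e^{-|Y|},\qquad\|\nabla T\|^2\le C(\|x\|^2+d)\le C(|T|+d),\qquad T=b\sqrt d+Y/s.$$
The last term of (3) thus has norm at most $Cs^2e^{-|Y|}(d+b\sqrt d+|Y|/s)\le C\lambda^2(1+b)$. This gives a bound $\beta$ independent of $d$. ∎

*Proof of Lemma 10.* We bound the terms of (7) under $\phi$, which suffices because $f\le2\phi$. The operator $P$ is a contraction on each $L^q(\phi)$ and an orthogonal projection on $L^2(\phi)$. We use the identity
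$$\mathbb E_\sigma\langle v,\sigma w\rangle^2=\|v\|^2\|w\|^2/d.\tag{8}$$

*The Gaussian term.* We have $\rho_a\rho_{a'}=e^{\langle a,a'\rangle}\rho_{a+a'}$. Put $\alpha_0=\langle e,\sigma e\rangle$, $\alpha_1=\langle e,\sigma a\rangle$ and $\alpha_2=\langle a,\sigma e\rangle$. Then
$$\|P\partial_e^2\rho_a\|_{2,\phi}^2=\mathbb E_\sigma\,\partial_y^2\partial_{y'}^2e^{\langle a+ye,\,\sigma(a+y'e)\rangle}\Big|_{y=y'=0}=\mathbb E_\sigma\, e^{\langle a,\sigma a\rangle}\left(2\alpha_0^2+4\alpha_0\alpha_1\alpha_2+\alpha_1^2\alpha_2^2\right).$$
For $\|a\|\le9R$ all these inner products are bounded by $C$, so (8) bounds the right side by $C/d$.

Let $UF(x)=\mathbb E_\xi F(x/\sqrt3+\sqrt{2/3}\,\xi)$. The hypercontractive inequality of Nelson (1973) states that $\|UF\|_{4,\phi}\le\|F\|_{2,\phi}$. The operator $U$ commutes with $P$, and $\rho_a=U\rho_{\sqrt3a}$. Hence for $a\in B_{5R}$,
$$\|P\partial_e^2\rho_a\|_{4,\phi}\le C/\sqrt d.\tag{9}$$

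*The term $F_a$.* Let $\|a\|\le5R+1$. The Gaussian mean of $F_a$ is $\mathbb E_\xi\Delta_a(\xi+a)=D(a)$. Therefore
$$\|PF_a-D(a)\|_{2,\phi}^2=\mathbb E_\sigma\langle F_a,F_{\sigma a}\rangle_\phi-D(a)^2.$$
Write $a'=\sigma a$, so that $D(a')=D(a)$. Shifting the Gaussian by $a+a'$ and using the independence of its coordinates gives
$$\langle F_a,F_{a'}\rangle_\phi=e^{\langle a,a'\rangle}\left[(D(a)+\Sigma_1)^2+\Sigma_2\right],\qquad\Sigma_l=\sum_jk_l(a_j,a_j'),$$
where
$$k_1(y,y')=u(y+y')-u(y)-u(y'),$$
$$k_2(y,y')=\operatorname{Cov}\big(g(\xi_1+y+y')-g(\xi_1+y'),\ g(\xi_1+y+y')-g(\xi_1+y)\big).$$
Both functions are smooth, depend only on $R$, and vanish on both axes. So there are constants $c_l$ such that, on the relevant bounded set,
$$|k_l(y,y')-c_lyy'|\le C|yy'|(|y|+|y'|).$$
In particular $|\Sigma_l|\le C$. By (8), $\mathbb E_\sigma|\langle a,a'\rangle|\le C/\sqrt d$. Also
$$\mathbb E_\sigma\sum_j|a_ja_j'|(|a_j|+|a_j'|)=\frac{2\|a\|^2}{d}\sum_j|a_j|\le\frac C{\sqrt d}.$$
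Thus $\mathbb E_\sigma|\Sigma_l|\le C/\sqrt d$, and we conclude that $\|PF_a-D(a)\|_{2,\phi}\le Cd^{-1/4}$.

Now let $a\in B_{5R}$ and $G(y)=PF_{a+ye}-D(a+ye)$ for $|y|\le1$. Lemma 15 and the boundedness of $u'''$ give $\|G'''\|_{2,\phi}\le C$. Comparing $G''(0)$ with a second difference of step $h$ gives $\|G''(0)\|_{2,\phi}\le C(d^{-1/4}h^{-2}+h)$. With $h=d^{-1/12}$ this becomes
$$\|P\partial_e^2F_a-\partial_e^2D(a)\|_{2,\phi}\le Cd^{-1/12}.\tag{10}$$

*Combining the terms.* The function $S$ is symmetric and lies in $[0,1]$, so $P(SF_a)=S\,PF_a$. By (7), (9), (10) and Lemma 15, the first norm in Lemma 10 is at most $C(d^{-1/2}+sd^{-1/12}+s^2)$. This is at most $C/\sqrt d$ because $d\ge\lambda^{12}$. The second norm is at most $C(d^{-1/2}+s+s^2)\le Cs$. ∎

*Proof of Theorem 11.* Write $r=r_\nu$ and $\bar D=\int D\,d\nu$, so that $\int\|a\|^2d\nu\le2\bar D\le C$. Since $\nu$ is symmetric, $r=\int P\ell_a\,\nu(da)$. The maps $a\mapsto P\ell_a-1$ and $D$ are even and vanish at $0$. Taylor's formula along the segment from $0$ to $a$, together with Lemma 10, therefore gives
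$$\|r-1-s\bar DS\|_2\le C\bar D/\sqrt d,\qquad\|r-1\|_4\le Cs\bar D.$$
Jensen's inequality gives $1/r\le\int\ell_a^{-1}\nu(da)$, so $\|1/r\|_4\le C$ by Lemma 15.

Put $J=P\partial_e^2\ell_a$. Since $\mathbb E\,\partial_e^2\ell_a=0$ and both $f$ and $r$ are symmetric,
$$\partial_e^2\Psi_\nu(a)=\mathbb E\left[J\left(1-\frac1r\right)\right]=\mathbb E[J(r-1)]-\mathbb E\left[J\,\frac{(r-1)^2}{r}\right].$$
By Hölder's inequality, the last term is at most $Cs^3\bar D^2\le C\bar D/d$ in absolute value. For the other term, the two $L^2$ estimates and $\|sS\|_2=\kappa/\sqrt d$ give
$$\left|\mathbb E[J(r-1)]-\frac{\kappa^2\bar D}d\,\partial_e^2D(a)\right|\le\frac{C(\kappa+1)\bar D}{d}.$$
Hence $\|\nabla^2\Psi_\nu-c_\nu\nabla^2D\|\le C(\kappa+1)\kappa^{-2}c_\nu$, which is at most $\delta c_\nu$ for large $\kappa$. Both $\Psi_\nu$ and $D$ are even, so their gradients vanish at $0$. Integrating from $0$ gives the gradient bound. ∎

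### B.2 Proofs for random initialization

*Proof of Lemma 12.*

*Existence and confinement.* Multiply the vector field in (4) by a radial Lipschitz cutoff that equals $1$ on $B_{4R}$ and $0$ outside $B_{5R}$. By (5), Picard iteration gives a unique global solution. By Gronwall's inequality, $X_\tau$ and its inverse are $e^{A\tau}$-Lipschitz. Uniqueness makes $\nu_\tau$ symmetric. Since $X_\tau$ is injective, $\nu_\tau\ne\delta_0$, and so $c_{\nu_\tau}>0$.

Initially $D\le\frac72R^2<\Lambda$. The level set $\{D=\Lambda\}$ lies in $B_{3R}$, and on it Theorem 11 and Lemma 14 give
$$\frac{d}{d\tau}D\le-c_{\nu_\tau}\|\nabla D\|\,(\|\nabla D\|-\gamma/2)<0.$$
So every trajectory stays in $\{D\le\Lambda\}\subset B_{3R}$, and the cutoff is never active.

*Motion of one coordinate.* Suppose a coordinate has a value $y$ with $\operatorname{dist}(y,\mathcal C)\ge\zeta/2$. Then its velocity has the sign of $-u'(y)$ and magnitude at least $c_{\nu_\tau}\gamma/2$. Since $u'(3R/4)<0$ and $u'$ is odd, no coordinate can cross $\pm3R/4$ toward zero. This proves item 1.

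Outside the $\zeta/2$-neighborhood of $\mathcal C$, the speed is therefore at least $c_*\gamma/2$. A coordinate cannot leave the $\zeta/2$-interval about a local minimum, and cannot re-enter the one about a local maximum. So for each trajectory there are $z\in\mathcal C^d$ and an integer $\tau_1$ with
$$\|X_\tau(a)-z\|_\infty\le\zeta\qquad\text{for all }\tau\ge\tau_1.\tag{11}$$

*Saddles capture a null set.* We use the standard cone argument from stable manifold theory. Fix $z$ and $\tau_1$, and suppose that $\mathcal J=\{j:|z_j|=y_1\}$ is nonempty. Let $E\subset B_R$ be the compact set of starting points that satisfy (11). The difference $w$ of two trajectories from $E$ obeys
$$\dot w=-c_{\nu_\tau}(M_\tau+M_\tau')\,w.$$
Here $M_\tau$ is diagonal, with entries at most $-m$ on $\mathcal J$ and at least $m$ elsewhere, and $\|M'_\tau\|\le\delta$. So $\Gamma=\sum_{j\in\mathcal J}w_j^2-\sum_{j\notin\mathcal J}w_j^2$ satisfies
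$$\dot\Gamma\ge2c_{\nu_\tau}(m-\delta)\|w\|^2\ge c_*m\,\Gamma.$$
Since $w$ is bounded, $\Gamma(\tau_1)\le0$. For $j\in\mathcal J$, the compact set $X_{\tau_1}(E)$ therefore meets each line parallel to $e_j$ at most once. It is Lebesgue null by Fubini's theorem, and so is its Lipschitz image $E$.

There are countably many pairs $(z,\tau_1)$, and $\nu_0$ has a density. So $\nu_0$-almost every trajectory satisfies (11) with $z\in\{0,\pm y_2\}^d$. By (6) it eventually stays within Euclidean distance $\zeta/2$ of $z$, which also forces $z\in B_{3R+\zeta}$. Hence $\nu_\tau(\mathcal K)\to1$.

Finally, $\frac{d}{d\tau}\mathcal L(\nu_\tau)=-\int\|\nabla\Psi_{\nu_\tau}\|^2d\nu_\tau$ and $\mathcal L\ge0$. This gives the last claim. ∎

*Proof of Lemma 13.* Write $r=r_\nu$ and $r'=r_{\nu'}$. Restrict each measure to $B_{5R}$ and apply Jensen's inequality and Lemma 15. This gives $\|1/r\|_4+\|1/r'\|_4\le C$. For $y>0$ we have $\Phi(y)\ge(y-1)^2/(2\max\{1,y\})$. Taking $y=r'/r$,
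$$\left|\frac1r-\frac1{r'}\right|=\frac{|y-1|}{r'}\le\sqrt{2\Phi(y)}\left(\frac1r+\frac1{r'}\right).$$
Hölder's inequality and Lemma 15 now give
$$|\partial_e\Psi_{\nu'}(a)-\partial_e\Psi_\nu(a)|\le\|\partial_e\ell_a\|_4\,\sqrt{2\mathcal B(\nu',\nu)}\,\left\|\frac1r+\frac1{r'}\right\|_4\le C\sqrt{\mathcal B(\nu',\nu)}.\qquad∎$$

*Proof of Theorem 2.* Take $\delta$ from Appendix A, then $\kappa_0$ from Theorem 11, then the kernel from Lemma 9. This gives (a). For (b), put $h=\eta/n$ and $\hat\nu_t=\frac1n\sum_i\delta_{\mu_i(t)}$. By Fact 1,
$$\mu_i(t+1)=\mu_i(t)-h\nabla\Psi_{\hat\nu_t}(\mu_i(t)),\qquad h\le\frac1{\beta n}.$$
Fix $\alpha>0$ with $C\sqrt{3\alpha}\le c_*m\zeta/8$, where $C$ is the constant in Lemma 13.

*A reference time.* Each $\nu_\tau$ has mean zero. So Jensen's inequality and $\nabla^2V\preceq\beta I$ give
$$\log r_{\nu_\tau}(x)\ge\int[V(x)-V(x-a)]\,\nu_\tau(da)\ge-9\beta R^2/2.$$
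Since $\mathbb E\ell_a=1$, it follows that $-H\le\Psi_{\nu_\tau}\le0$ on all of $\mathbb R^d$, where $H=e^{9\beta R^2/2}$.

Define $\underline\Psi_\tau(a)=\min_{K_z}\Psi_{\nu_\tau}$ if $a$ is in the core of $K_z$, and $\underline\Psi_\tau(a)=-H$ if $a\notin\mathcal K$. The strong convexity in (6), together with $\int\Psi_{\nu_\tau}d\nu_\tau=-1$, gives
$$\int\underline\Psi_\tau\,d\nu_\tau\ge-1-\frac1{c_*m}\int\|\nabla\Psi_{\nu_\tau}\|^2d\nu_\tau-H\,\nu_\tau(\mathcal K^c).$$
By Lemma 12 we can fix $\tau_0$, independent of $n$, such that $\nu:=\nu_{\tau_0}$ and $\underline\Psi:=\underline\Psi_{\tau_0}$ satisfy
$$\int\underline\Psi\,d\nu\ge-1-\alpha,\qquad\nu(\mathcal K^c)\le\theta/4.$$

*Up to the reference time.* Let $a_i(\tau)=X_\tau(\mu_i(0))$, $t_0=\lfloor\tau_0/h\rfloor$ and $\mathrm{err}_t=\max_i\|\mu_i(t)-a_i(th)\|$. For $t\le t_0$,
$$W_1(\hat\nu_t,\nu_{th})\le\mathrm{err}_t+e^{A\tau_0}W_1(\hat\nu_0,\nu_0).$$
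By (5), the velocities $\dot a_i$ are bounded and Lipschitz in $\tau$. As long as $\mathrm{err}_t\le R$, all means lie in $B_{4R}$, and (5) gives
$$\mathrm{err}_{t+1}\le(1+A'h)\,\mathrm{err}_t+A'h\,\big(h+W_1(\hat\nu_0,\nu_0)\big),$$
with $A'$ independent of $n$ and $\eta$. Now $h\to0$, and $W_1(\hat\nu_0,\nu_0)\to0$ in probability. By induction on $t$, with probability tending to one,
$$\max_{t\le t_0}\mathrm{err}_t\le e^{A'\tau_0}\big(h+W_1(\hat\nu_0,\nu_0)\big),$$
and the right side tends to zero in probability.

Call $i$ *settled* if $a_i(\tau_0)\in\mathcal K$, and let $K_{z(i)}$ be its well. Call a settled index *remote* if $\|\mu_i(0)\|_\infty\ge3R/4$. The trajectories $a_i$ are independent and identically distributed. By the law of large numbers, the bound on $\mathrm{err}_t$, and (5), the following hold with probability tending to one.

1. At least $n/2$ indices are settled, and at least $\theta n/2$ are remote.
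2. $\mathrm{err}_t\le R/4$ for $t\le t_0$, and $\mu_i(t_0)\in K_{z(i)}$ for every settled $i$.
3. $\frac1n\sum_i\underline\Psi(a_i(\tau_0))\ge-1-2\alpha$ and $\mathcal L(\hat\nu_{t_0})\le\mathcal L(\nu)+\alpha$.

We work on this event. The rest of the argument is deterministic.

*After the reference time.* We show by induction that every settled component lies in its well for all $t\ge t_0$. Suppose this holds at time $t$. Then $\Psi_\nu(\mu_i(t))\ge\underline\Psi(a_i(\tau_0))$ for every $i$, settled or not. By (1), item 3 and the monotonicity of the loss,
$$\mathcal B(\hat\nu_t,\nu)=\mathcal L(\hat\nu_t)-\mathcal L(\nu)-1-\int\Psi_\nu\,d\hat\nu_t\le3\alpha.$$
The wells lie in $B_{4R}$ and carry at least half the mass of $\hat\nu_t$. So Lemma 13 gives $\|\nabla\Psi_{\hat\nu_t}-\nabla\Psi_\nu\|\le c_*m\zeta/8$ on every well. In particular, $\|\nabla\Psi_{\hat\nu_t}\|\le A$ there.

Let $i$ be settled and put $w=\mu_i(t)-z(i)$. There are two cases.

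- If $\|w\|\le\zeta/2$, the next iterate is within $\zeta/2+Ah$ of $z(i)$.
- If $\zeta/2\le\|w\|\le\zeta$, then (6) gives $\langle\nabla\Psi_{\hat\nu_t}(\mu_i(t)),w\rangle\ge c_*m\zeta^2/16$. Hence
$$\|\mu_i(t+1)-z(i)\|^2\le\|w\|^2-hc_*m\zeta^2/8+A^2h^2.$$

In both cases $\mu_i(t+1)\in K_{z(i)}$, provided $n$ exceeds a threshold that does not depend on $t$. This completes the induction.

*Conclusion.* Let $i$ be remote. By Lemma 12, $3R/4\le\|a_i(\tau)\|\le3R$ for all $\tau$, and so $z(i)\ne0$. Therefore $R/2\le\|\mu_i(t)\|\le4R$ for all $t$. For $t\le t_0$ this follows from item 2, and for $t\ge t_0$ from $\mu_i(t)\in K_{z(i)}$. Item 1 and Lemma 16 finish the proof, with $c=\theta^2/(4A)$. ∎

### B.3 Proofs for Section 3.2

*Proof of Theorem 6.* Use the kernel chosen in the proof of Theorem 2. Let $\nu^y$ be uniform on $\{\pm ye_1,\dots,\pm ye_d\}$. By symmetry, $\nabla\Psi_{\nu^y}(ye_1)$ is parallel to $e_1$. Its first coordinate is continuous in $y$. By Theorem 11 and Lemma 14, that coordinate is negative at $y=y_2-\zeta$ and positive at $y=y_2+\zeta$.

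Let $y^*$ be a zero between these points, and put $\nu^*=\nu^{y^*}$. Then $y^*\in(3R/4,R)$, and $\mathcal L(\nu^*)>0$ by Lemma 16. Symmetry, (6) and $\int\Psi_{\nu^*}d\nu^*=-1$ show that at every atom of $\nu^*$,
$$\Psi_{\nu^*}=-1,\qquad\nabla\Psi_{\nu^*}=0,\qquad\nabla^2\Psi_{\nu^*}\succ0.\tag{12}$$

(a) By (12), $\Psi_{\nu^*}\ge-1$ on a neighborhood of the atoms. By (1), $\mathcal L(\nu')\ge\mathcal L(\nu^*)$ for every $\nu'$ supported in this neighborhood, whatever its weights.

(b) For $\nu=\sum_i\pi_i\delta_{\mu_i}$ and $\boldsymbol v=(v_1,\dots,v_n)$, differentiation gives
$$\boldsymbol v^\top\nabla^2\mathcal L\,\boldsymbol v=\sum_i\pi_i\,v_i^\top\nabla^2\Psi_\nu(\mu_i)\,v_i+\mathbb E\left[\left(\frac{\sum_i\pi_i\langle\nabla_a\ell_{\mu_i},v_i\rangle}{r_\nu}\right)^2\right].\tag{13}$$
So $\boldsymbol\mu$ is stationary with positive definite Hessian whenever $\nabla\Psi_\nu=0$ and $\nabla^2\Psi_\nu\succ0$ at all atoms of $\nu$. If $2d$ divides $n$, place $n/(2d)$ means at each atom of $\nu^*$ and use (12).

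For general large $n$, apply the implicit function theorem to the model with $2d$ components. For every weight vector $w$ near the uniform one, this model has a stationary point near the atoms of $\nu^*$. By continuity, its atoms have norms in $(3R/4,R)$, and the Hessian of its potential is positive definite at each of them. For large $n$ we may choose $w$ with every $nw_k$ an integer. Placing $nw_k$ means at the $k$-th atom gives the required point, and its loss is positive by Lemma 16.

At this point $0\prec\nabla^2\mathcal L\preceq\beta I$. The Jacobian $I-\eta\nabla^2\mathcal L$ of the update therefore has norm less than one, so gradient EM is a contraction nearby.

(c) For the kernel $f^{\otimes k}$ and the measure $(\nu^*)^{\otimes k}$, the loss is $k\mathcal L(\nu^*)$ and the potential is
$$(a^1,\dots,a^k)\mapsto-\prod_{l=1}^k\big(-\Psi_{\nu^*}(a^l)\big).$$
By (12), at each of the $(2d)^k$ atoms its gradient vanishes, and its Hessian is block diagonal with positive definite blocks. Formula (13) and the contraction argument apply as in (b). ∎
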